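\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}{\mathbf}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ls}{\mathbf{L}^{*}}
\newcommand{\Ss}{\mathbf{S}^{*}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Lh}{\widehat{\mathbf{L}}_n}
\newcommand{\Sh}{\widehat{\mathbf{S}}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A short consistency proof for covariance matrix estimation by penalized log-det heuristics}
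\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the penalized log-det estimator of Bernardi and Farn\`e recovers both components of a low rank plus sparse covariance matrix, together with the latent rank and the residual sign pattern.
We show that the estimator is exactly the penalized least squares estimator of a slightly perturbed input, and we locate the latter by checking that one round of thresholding maps a box around the sparse component into itself.
The original theorem is false as printed: its thresholds must be corrected, and so must its probability when tails are heavy. We prove that these corrections are unavoidable.
Once they are made, all four conclusions hold over the whole original range of identifiability parameters, with error constant $2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

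In an approximate factor model, a few latent variables explain most of the dependence among $p$ observed ones, and a limited number of pairs stay correlated once the factors are removed. The covariance matrix is then the sum of a low rank and a sparse matrix. A good estimator should be \emph{parametrically} consistent, that is, close to both summands in norm. It should also be \emph{algebraically} consistent, that is, it should return the exact rank of the first and the exact sign pattern of the second.

Nuclear norm plus $\ell_1$-norm penalization meets both requirements in one optimization problem. This was proved without noise in \citet{CSPW}, for latent graphical models in \citet{CPW}, and for covariance matrices under the Frobenius loss in \citet{Luo} and \citet{FM}. \citet{BF}, hereafter BF, replace the Frobenius loss by a non-convex log-det loss. Their main result, Theorem 5.2, asserts both types of consistency for the resulting estimator.

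\subsection{Approach}

Let $\Sig_n$ be the sample covariance matrix. Given thresholds $\psi,\rho>0$, the estimator $(\Lh,\Sh)$ of BF solves
\begin{equation}\label{obj}
\min_{\mf L,\mf S\in\R^{p\times p}}\ \tfrac12\ln\det(\mf I_p+\mf R\mf R')+\psi\nm{\mf L}_*+\rho\nm{\mf S}_1,
\qquad \mf R=\Sig_n-\mf L-\mf S.
\end{equation}
Its least squares counterpart, for a generic input $\mf Y\in\R^{p\times p}$, minimizes
\begin{equation}\label{fro}
F_{\mf Y}(\mf L,\mf S)=\tfrac12\nm{\mf Y-\mf L-\mf S}_F^2+\psi\nm{\mf L}_*+\rho\nm{\mf S}_1 .
\end{equation}

The argument in BF follows \citet{CPW}. It establishes local convexity, controls the Fisher information on all tangent spaces near the true one, and treats a tangent-space constrained problem by Brouwer's theorem. It then identifies the solution with those of a variety constrained problem and of the original problem. Two other routes to results of this type are available. \citet{VPF} rely on the theory of partly smooth functions and on a non-degenerate dual certificate. \citet{PS}, who study graphical models, apply Brouwer's theorem in a chart of the low rank variety. In all three, a main task is to cope with the curvature of that variety.

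We avoid this task by never constraining $\mf L$. For fixed $\mf S$, the best $\mf L$ in \eqref{fro} is given by singular value thresholding, and Weyl's inequality gives its rank. We only constrain $\mf S$ to a box, and an entrywise bound on $\mf L$ shows that this constraint is inactive.

Several ingredients come from earlier work. The closest is \citet{NNSAJ}, where an alternating \emph{hard} thresholding algorithm is analysed by showing that each round preserves a support inclusion and an entrywise error bound. We use an invariant of the same kind with soft thresholding, applied once, at a minimizer. Solving a restricted problem and then removing the restriction is the primal-dual witness idea of \citet{Wai}. Row-wise bounds for singular vectors are studied in \citet{FWZ} and \citet{CTP}, and Lemma \ref{svt} is an elementary bound of that type. Our uniqueness step is the transversality argument of \citet{CSPW}. Threshold ratios as small as the squared incoherence already appear in the error bounds of \citet{HKZ}.

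\subsection{Contribution}

The contribution is a proof whose only tools are first-order optimality, Weyl's inequality, the two thresholding formulas, and classical tail bounds for a scalar mean. No result of BF or of \citet{CPW} is used. The non-convexity of the loss is absorbed into the input matrix, so that its Hessian is never needed.

We do not prove Theorem 5.2 of BF word for word, because in that form it fails, for three reasons.
\begin{enumerate}
\item With a pervasive factor, the printed ratio $\rho/\psi$ forces $\Lh=\mf 0$. We adopt the ratio that BF use in their proof.
\item Thresholds of order $n^{-1/2}$ cannot give a probability tending to one. We multiply them by a diverging factor, which is of order $\sqrt{\ln n}$ for light tails.
\item The probability $1-O(n^{-2})$ can fail when sixth moments are infinite. We obtain it under moments of any order above six, and we obtain a probability tending to one under the original moment assumption.
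\end{enumerate}
Proposition \ref{sharp} proves all three failures.

\subsection{Paper structure}

Section \ref{found} sets out the model and the corrected theorem. Section \ref{alg} states the three deterministic steps. Section \ref{par} combines them and discusses the corrections, and Section \ref{concl} concludes. Appendix \ref{appA} treats the sample covariance matrix, Appendix \ref{appB} proves the deterministic steps, and Appendix \ref{appC} contains the remaining proofs.

\medskip\noindent\textbf{Notation}.
Matrices are real and need not be symmetric. We write $\sigma_i(\mf M)$ for singular values and $\lambda_i(\mf M)$ for eigenvalues, both in decreasing order. The spectral and nuclear norms are $\nm{\mf M}_2=\sigma_1(\mf M)$ and $\nm{\mf M}_*=\sum_i\sigma_i(\mf M)$. The norms $\nm{\mf M}_1$, $\nm{\mf M}_F$, $\nm{\mf M}_\infty$ are the entrywise $\ell_1$, $\ell_2$, $\ell_\infty$ norms, and $\ip{\mf M}{\mf N}=\tr(\mf M'\mf N)$. Vectors, rows and columns are measured in the Euclidean norm $\nm{\cdot}$, and $\mf e_i$ is the $i$-th coordinate vector.

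The operators $\mathcal T^{(S)}_t$ and $\mathcal T^{(SVT)}_t$ apply $x\mapsto\sgn(x)\max(|x|-t,0)$ to the entries and to the singular values of a matrix, respectively. The matrices $\mathcal T^{(S)}_t(\mf M)$ and $\mathcal T^{(SVT)}_t(\mf M)$ are the unique minimizers in $\mf X$ of $\frac12\nm{\mf M-\mf X}_F^2+t\nm{\mf X}_1$ and of $\frac12\nm{\mf M-\mf X}_F^2+t\nm{\mf X}_*$; for the latter, see \citet[Theorem 2.1]{CCS}.

\section{Theoretical foundations}\label{found}

\subsection{Model definition}

We observe independent copies $\mf x_1,\dots,\mf x_n$ of $\mf x=\mf B\mf f+\boldsymbol\epsilon$, where $\mf B$ is $p\times r$ of rank $r$, with $1\le r<p$. The vectors $\mf f$ and $\boldsymbol\epsilon$ are centred and uncorrelated, with covariance matrices $\mf I_r$ and $\Ss\succ0$. Hence $\mf x$ has covariance matrix
$$\Sig^*=\Ls+\Ss,\qquad \Ls=\mf B\mf B',$$
and we set $\Sig_n=n^{-1}\sum_{k=1}^n\mf x_k\mf x_k'$.

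\begin{assumption}\label{tails}
For some $\delta_f,\delta_\epsilon>0$, the entries of $\mf f$ and $\boldsymbol\epsilon$ have finite absolute moments of order $2(1+\delta_f)$ and $2(1+\delta_\epsilon)$, respectively.
\end{assumption}

Assumption \ref{tails} is the moment condition of BF. It gives $\mathrm E\nm{\mf x}^{2q}<\infty$ for $q=1+\min(\delta_f,\delta_\epsilon)>1$.

\subsection{Geometry}

Let $\mf P$ be the orthogonal projector onto the column space of $\Ls$, let $\mf Q=\mf I_p-\mf P$, and let $\Omega$ be the space of matrices that vanish wherever $\Ss$ does. Following \citet{CSPW}, define
$$\iota=\max_i\nm{\mf P\mf e_i},\qquad \mu=\max\{\nm{\mf N}_2:\mf N\in\Omega,\ \nm{\mf N}_\infty\le1\}.$$
Then $\mu\ge1$, and $\iota^2\ge1/p$ because $\tr\mf P=r\ge1$.

\begin{assumption}\label{geom}
With $\gamma=\rho/\psi$, it holds that $\iota\mu\le1/8$ and $16\iota^2\le\gamma\le1/(4\mu)$.
\end{assumption}

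Assumption \ref{geom} admits every model and every $\gamma$ admitted by BF. To see this, let $\xi$ be the maximum of $\nm{\mf M}_\infty$ over the matrices $\mf M=\mf P\mf M_1+\mf M_2\mf P$ with $\nm{\mf M}_2\le1$. Multiples of $\mf P\mf e_i\mf e_i'$ show that $\xi\ge\iota$. Theorem 5.2 of BF assumes the conditions of their Proposition 4.2, which include
\begin{equation}\label{BFrange}
\xi\mu\le\frac{\omega\theta^2}{8},\qquad \frac{2\omega\xi}{\theta}\le\gamma\le\frac{\theta}{4\mu}.
\end{equation}
In their notation, $\omega=(1-\kappa_{\mathcal T})/(1+\kappa_{\mathcal T})$ and $\theta=\nu\alpha_{\mathcal Y}/(1-\nu)$, while $\beta_{\mathcal Y}=1$. Both $\omega$ and $\theta$ lie in $(0,1]$. The first condition gives $\iota\mu\le1/8$ and $\omega\ge8\xi$. The second then gives $16\iota^2\le16\xi^2\le\gamma\le1/(4\mu)$.

\subsection{Main results}

As in BF, put
$$\psi_0=\frac{\max\bigl(p^{2/(1+\delta_\epsilon)},\sqrt{\ln p}\bigr)}{\xi\sqrt n},\qquad \rho_0=\gamma\psi_0 ,$$
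and let $\alpha_i\in(1/2,1]$ be the growth exponent of $\lambda_i(\Ls)$ in $p$. Theorem 5.2 of BF uses $\psi=p^{\alpha_1}\psi_0$ and $\rho=\rho_0$. It claims that, for each $p$ as $n\to\infty$, the bounds
$$p^{-\alpha_1}\nm{\Lh-\Ls}_2\le\kappa\psi_0,\qquad \nm{\Sh-\Ss}_\infty\le\kappa\rho_0$$
and the recovery of rank and signs have probability $1-O(n^{-2})$, where $\kappa$ depends on neither $p$ nor $n$. The corrected statement is the following.

\begin{theorem}\label{main}
Fix $p$ and the model. Set $\psi=a_n\psi_0$ and $\rho=a_n\rho_0$, with $0<a_n=o(\sqrt n)$, and suppose that Assumptions \ref{tails} and \ref{geom} hold. There is $c>0$, depending only on the model, such that as $n\to\infty$, with probability $1-O\bigl(n^{1-q/2}a_n^{-q}+e^{-ca_n^2}\bigr)$, every solution of \eqref{obj} satisfies
\begin{align*}
&\text{\rm(i)}\ \ \nm{\Lh-\Ls}_2\le2\psi, &&\text{\rm(ii)}\ \ \nm{\Sh-\Ss}_\infty\le2\rho,\\
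&\text{\rm(iii)}\ \ \rk(\Lh)=r, &&\text{\rm(iv)}\ \ \sgn(\Sh)=\sgn(\Ss).
\end{align*}
This probability is $1-O(n^{-2})$ if $q>3$ and $a_n\ge\max\bigl(\sqrt{(2/c)\ln n},\,n^{3/q-1/2}\bigr)$. For every $q>1$, it tends to one if $a_n/\max(1,n^{1/q-1/2})\to\infty$.
\end{theorem}

These are the four conclusions of BF with $\kappa=2$ and with $a_n\psi_0$ in place of $\psi_0$. Part (i) does not need the factor $p^{-\alpha_1}$. The sequence $a_n$ can be chosen independently of $p$: for instance, $a_n=\ln n$ gives $1-O(n^{-2})$ whenever $q\ge6$. The constant in $O(\cdot)$ depends on the model. The remaining hypotheses of BF are not needed, including the condition $\nm{\Lh+\Sh-\Sig_n}_2\le1/3$ on the solution itself.

\section{Algebraic consistency}\label{alg}

\subsection{Removing the log-det loss}

The gradient of the log-det loss differs from that of the Frobenius loss by a cubic term. At a solution, this term can be moved into the input.

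\begin{lemma}\label{reduce}
Suppose that $\psi\tr\Sig_n\le1/3$ and that $(\Lh,\Sh)$ solves \eqref{obj}, with residual $\mf R=\Sig_n-\Lh-\Sh$. Then $\nm{\mf R}_2\le2\psi$, and $(\Lh,\Sh)$ minimizes $F_{\mf Y}$ for a matrix $\mf Y$, determined by $\Sig_n$ and $\mf R$, such that $\nm{\mf Y-\Sig_n}_\infty\le4p\rho^2\psi$.
\end{lemma}

\subsection{Singular value thresholding}

The next lemma says that thresholding a perturbation of $\Ls$ restores the rank and leaves an error with small entries.

\begin{lemma}\label{svt}
Let $\lambda=\lambda_r(\Ls)\ge2\psi$ and $\nm{\mf W}_2<\psi$. Suppose that the rows of $\mf Q\mf W$ and the columns of $\mf W\mf Q$ have norm at most $b$. Put $\mf A=\Ls+\mf W$ and $\mf L=\mathcal T^{(SVT)}_\psi(\mf A)$. Then:
\begin{enumerate}
\item[\rm(i)] $\sigma_r(\mf A)>\psi>\sigma_{r+1}(\mf A)$, $\rk(\mf L)=r$, and $\nm{\mf L-\Ls}_2\le2\psi$;
\item[\rm(ii)] the matrices $\mf U,\mf V$ of the $r$ leading left and right singular vectors of $\mf A$ have rows of norm at most $\iota+b/(\lambda-\psi)$;
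\item[\rm(iii)] $\nm{\mf L-\Ls}_\infty\le2\iota^2\psi+2\iota b+b^2/(\lambda-\psi)$.
\end{enumerate}
\end{lemma}

\subsection{Rank and support retrieval}

Consider the box
$$\mathcal K=\{\mf S\in\Omega:\nm{\mf S-\Ss}_\infty\le2\rho\}.$$
Start from any $\mf S\in\mathcal K$ and minimize $F_{\mf Y}$ first in $\mf L$ and then in $\mf S$. When $\mf Y$ is near $\Sig^*$, Lemma \ref{svt} shows that the result is again in $\mathcal K$. This leads to the following proposition.

\begin{proposition}\label{box}
Suppose that Assumption \ref{geom} holds, $\lambda_r(\Ls)\ge9\mu\psi$, and $\nm{\mf Y-\Sig^*}_\infty<\psi/(2p)$. Then $F_{\mf Y}$ has a unique minimizer $(\mf L,\mf S)$, which satisfies $\rk(\mf L)=r$, $\nm{\mf L-\Ls}_2\le2\psi$, and $\mf S\in\mathcal K$.
\end{proposition}

\section{Parametric consistency}\label{par}

Lemma \ref{reduce} and Proposition \ref{box} combine into a finite-sample result, of which Theorem \ref{main} is the asymptotic form.

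\begin{theorem}\label{finite}
Suppose that Assumption \ref{geom} holds and that
\begin{equation}\label{small}
\lambda_r(\Ls)\ge9\mu\psi,\qquad \min_{\Ss_{ij}\ne0}|\Ss_{ij}|>2\rho,\qquad \max(p\rho,\ \psi\tr\Sig^*)<\tfrac14 .
\end{equation}
Then, on the event $\nm{\Sig_n-\Sig^*}_\infty\le\psi/(4p)$, every solution of \eqref{obj} satisfies parts {\rm(i)--(iv)} of Theorem \ref{main}.
\end{theorem}

\begin{corollary}\label{coro}
Under the same conditions and on the same event, the solution is unique, $\Lh$ and $\Sh$ are symmetric, and $\Lh\succeq0$. With $\widehat\Sig_n=\Lh+\Sh$,
$$\nm{\Sh-\Ss}_2\le2\mu\rho,\qquad \nm{\widehat\Sig_n-\Sig^*}_2\le5\psi/2 .$$
If also $\lambda_p(\Ss)\ge4\mu\rho$, then $\Sh\succ0$ and $\widehat\Sig_n\succ0$, and the errors of their inverses obey the same bounds multiplied by $2/\lambda_p(\Ss)^2$.
\end{corollary}

In the last case, adding the constraints $\mf L\succeq0$ and $\mf S\succ0$ to \eqref{obj} does not change the solution. We now justify the corrections. The next proposition plays no part in the proofs of the results above.

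\begin{proposition}\label{sharp}
Fix $p$, the model and $\kappa>0$. Let $\rho\le\psi$ and $\psi\to0$ as $n\to\infty$. Let $\pi_n$ be the probability that no solution of \eqref{obj} satisfies both $\nm{\Lh-\Ls}_2\le\kappa\psi$ and $\nm{\Sh-\Ss}_\infty\le\kappa\rho$.
\begin{enumerate}
\item[\rm(i)] If $p\rho<\psi$, then $\Lh=\mf 0$ for every sample.
\item[\rm(ii)] Let $\mf x$ be Gaussian. If $\psi=O(n^{-1/2})$, then $\liminf\pi_n>0$. If $\psi=o(\sqrt{\ln n/n})$, then $n^2\pi_n\to\infty$.
\item[\rm(iii)] Let $\Pr(\nm{\mf x}^2>u)\sim c_0u^{-\beta}$ as $u\to\infty$, with $c_0>0$ and $1<\beta<6$. If $\psi=o(\min(1,n^{3/\beta-1}))$, then $n^2\pi_n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
When $\alpha_1=1$, the printed thresholds have $p\rho/\psi=\gamma\le1/4$, so by part (i) the rank is never recovered. The constrained problems in Appendix C of BF use the weights $\psi_0$ and $\rho_0$, whose ratio is ours. Part (ii) shows that $a_n$ cannot stay bounded, and that the order $\sqrt{\ln n}$ is needed for probability $1-O(n^{-2})$. Part (iii) covers Student data with $2\beta$ degrees of freedom, which satisfy Assumption \ref{tails} for every $q\in(1,\beta)$. Thus the exponent $3/q-1/2$ cannot be lowered for $3<q<6$, and for $q<3$ no vanishing thresholds can guarantee probability $1-O(n^{-2})$.
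\end{remark}

\begin{remark}
We read Theorem 5.2 of BF at fixed $p$, as its wording indicates. An instance of its hypotheses is then $p=10^4$, $\mf B=(1,\dots,1)'$, $\Ss=\mf I_p$, $\alpha_1=1$, $\gamma=1/5$. The hypotheses cannot hold with uniform constants as $p\to\infty$. Indeed, bounded loadings give $\iota^2=\max_i(\mf B(\mf B'\mf B)^{-1}\mf B')_{ii}=O(p^{-\alpha_r})$, and $\xi\le2\iota$ \citep{CSPW}, whereas BF require $\xi\asymp p^{-\delta_1}$ with $\delta_1\le\alpha_r/3$.
\end{remark}

\begin{remark}
Theorem \ref{finite} does allow $p$ to grow. Suppose that $\lambda_r(\Ls)\asymp p$ and that the entries of $\mf x$ have bounded variances, so that $\iota^2\le K/p$ for a constant $K$. Apply the theorem to the input $\Sig_n/p$, with $\psi=4t$ and $\rho=64Kt/p$. Its conditions eventually hold if $\mu=o(\sqrt p)$, $\mu t\to0$, and the non-zero entries of $\Ss$ exceed $128Kt$ in modulus. On the event $\nm{\Sig_n-\Sig^*}_\infty\le t$, rank and signs are then exact, and
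$$p^{-1}\nm{p\Lh-\Ls}_2\le8t,\qquad \nm{p\Sh-\Ss}_\infty\le128Kt .$$
For Gaussian data one may take $t$ of order $\sqrt{\ln(pn)/n}$, so $p$ may far exceed $n$. For weak factors we claim no optimal dependence on $p$.
\end{remark}

\section{Conclusions}\label{concl}

We have proved algebraic and parametric consistency of the penalized log-det estimator, with thresholds and probabilities corrected where counterexamples require it. The loss enters only through a cubic perturbation of the input, and the low rank geometry only through an entrywise bound for singular value thresholding. Taking $\mf Y=\Sig_n$ in Proposition \ref{box} gives the same guarantees for the Frobenius estimator. We do not compare the realized errors of the two estimators.

\appendix

\section{Consistency of the sample covariance matrix}\label{appA}

\begin{lemma}\label{tail}
If $\mathrm E\nm{\mf x}^{2q}<\infty$ with $q>1$, there are $C,c'>0$, depending only on $q$ and the law of $\mf x$, such that for all $n$ and all $t>0$
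$$\Pr(\nm{\Sig_n-\Sig^*}_\infty>t)\le C\bigl(n^{1-q}t^{-q}+e^{-c'nt^2}\bigr).$$
\end{lemma}

\paragraph{Proof}
Each entry of $n(\Sig_n-\Sig^*)$ is a sum $T$ of $n$ independent copies of a centred variable $Z$ with $\mathrm E|Z|^q<\infty$. For $q\le2$, the inequality of \citet{vBE} states that $\mathrm E|T|^q\le2n\mathrm E|Z|^q$, so that $\Pr(|T|>u)\le2n\mathrm E|Z|^qu^{-q}$. For $q>2$, the Fuk--Nagaev inequality \citep[Corollary 1.8]{Nag} states that
$$\Pr(|T|>u)\le C_q\,n\,\mathrm E|Z|^qu^{-q}+2\exp\{-c_qu^2/(n\mathrm EZ^2)\},$$
with $C_q,c_q>0$ depending only on $q$. Take $u=nt$ and sum over the $p^2$ entries. \qed

\section{Mathematical guarantees}\label{appB}

A matrix $\mf G$ is a subgradient both of $\psi\nm\cdot_*$ at $\mf L$ and of $\rho\nm\cdot_1$ at $\mf S$ if and only if
\begin{equation}\label{kkt}
\nm{\mf G}_2\le\psi,\quad \ip{\mf G}{\mf L}=\psi\nm{\mf L}_*,\qquad
\nm{\mf G}_\infty\le\rho,\quad \ip{\mf G}{\mf S}=\rho\nm{\mf S}_1 .
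\end{equation}
If \eqref{kkt} holds for $\mf G=\mf Y-\mf L-\mf S$, expanding the square gives, for every pair $(\mf L_1,\mf S_1)$,
\begin{equation}\label{gap}
\begin{split}
F_{\mf Y}(\mf L_1,\mf S_1)-F_{\mf Y}(\mf L,\mf S)={}&\tfrac12\nm{\mf L_1+\mf S_1-\mf L-\mf S}_F^2\\
&+\bigl(\psi\nm{\mf L_1}_*-\ip{\mf G}{\mf L_1}\bigr)+\bigl(\rho\nm{\mf S_1}_1-\ip{\mf G}{\mf S_1}\bigr).
\end{split}
\end{equation}
All three terms are non-negative, so $(\mf L,\mf S)$ minimizes $F_{\mf Y}$. The objectives \eqref{obj} and \eqref{fro} are continuous and coercive, so they attain their minimum on every non-empty closed set.

\subsection*{Proof of Lemma \ref{reduce}}

Comparison with the pair $(\Sig_n,\mf 0)$ gives
$$\tfrac12\ln(1+\nm{\mf R}_2^2)\le\psi\tr\Sig_n\le\tfrac13<\tfrac12\ln2,$$
so $\nm{\mf R}_2\le1$. The gradient of the loss with respect to $\mf R$ is
$$\mf G=(\mf I_p+\mf R\mf R')^{-1}\mf R=\mf R(\mf I_p+\mf R'\mf R)^{-1}.$$
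By first-order optimality, $\mf G$ satisfies \eqref{kkt} at $(\Lh,\Sh)$. By \eqref{gap}, this pair minimizes $F_{\mf Y}$ for
$$\mf Y=\Lh+\Sh+\mf G=\Sig_n-(\mf R-\mf G).$$
Each singular value $\sigma\le1$ of $\mf R$ gives the singular value $\sigma/(1+\sigma^2)\ge\sigma/2$ of $\mf G$, whence $\nm{\mf R}_2\le2\psi$. Finally,
$$\mf R-\mf G=\mf R\mf R'\mf G=\mf G\,\bigl[(\mf I_p+\mf R'\mf R)\mf R'\bigr]\,\mf G .$$
The matrix in brackets has spectral norm at most $4\psi$, and the rows and columns of $\mf G$ have norm at most $\sqrt p\,\rho$. Hence $\nm{\mf R-\mf G}_\infty\le4p\rho^2\psi$. \qed

\subsection*{Proof of Lemma \ref{svt}}

Weyl's inequality $|\sigma_i(\mf A)-\sigma_i(\Ls)|\le\nm{\mf W}_2$ gives $\sigma_r(\mf A)>\lambda-\psi\ge\psi>\sigma_{r+1}(\mf A)$. Therefore $\mf L=\mf U\mf\Theta\mf V'$ has rank $r$, where $\mf\Theta=\mf\Lambda-\psi\mf I_r$ and $\mf\Lambda$ is the diagonal matrix of the $r$ leading singular values of $\mf A$. Since $\nm{\mf L-\mf A}_2\le\psi$, part (i) follows.

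Because $\mf Q\Ls=\mf 0$,
$$\mf Q\mf U\mf\Lambda=\mf Q\mf A\mf V=\mf Q\mf W\mf V,\qquad \mf Q\mf V\mf\Lambda=\mf Q\mf A'\mf U=(\mf W\mf Q)'\mf U .$$
The rows of these two matrices have norm at most $b$. Hence the rows of $\mf Q\mf U\mf\Theta$ and $\mf Q\mf V\mf\Theta$ have norm at most $b$, and those of $\mf Q\mf U$ and $\mf Q\mf V$ have norm at most $b/(\lambda-\psi)$. The rows of $\mf P\mf U$ and $\mf P\mf V$ have norm at most $\iota$, which proves part (ii).

For part (iii), write $\mf L=\mf P\mf L\mf P+\mf P\mf L\mf Q+\mf Q\mf L$, that is,
$$\mf L-\Ls=\mf P(\mf L-\Ls)\mf P+(\mf P\mf U)(\mf Q\mf V\mf\Theta)'+(\mf Q\mf U\mf\Theta)\mf V' .$$
By the Cauchy--Schwarz inequality, the entries of the three terms are bounded in modulus by $2\iota^2\psi$, $\iota b$ and $b\{\iota+b/(\lambda-\psi)\}$, respectively. \qed

\subsection*{Proof of Proposition \ref{box}}

Put $\mf E=\mf Y-\Sig^*$, and let $(\mf L,\mf S)$ minimize $F_{\mf Y}$ over $\R^{p\times p}\times\mathcal K$. We use Assumption \ref{geom} in the form $\iota\mu\le1/8$, $\iota^2\psi\le\rho/16$, $\mu\rho\le\psi/4$.

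\medskip\noindent\emph{The low rank component.}
As $\mf L$ is unconstrained, $\mf L=\mathcal T^{(SVT)}_\psi(\mf Y-\mf S)$, and $\mf Y-\mf S=\Ls+\mf W$ with $\mf W=\mf E+\Ss-\mf S$. We have
$$\nm{\mf E}_2\le p\nm{\mf E}_\infty<\psi/2,\qquad \nm{\Ss-\mf S}_2\le2\mu\rho\le\psi/2,$$
so $\nm{\mf W}_2<\psi$. Since $p^{-1/2}\le\iota$,
$$\nm{\mf e_i'\mf Q\mf E}\le\nm{\mf e_i'\mf E}+\iota\nm{\mf E}_2\le\frac{\psi}{2\sqrt p}+\frac{\iota\psi}2\le\iota\psi,$$
and the columns of $\mf E\mf Q$ obey the same bound. Thus Lemma \ref{svt} applies with $b=2\mu\rho+\iota\psi\le\psi$ and $\lambda-\psi\ge8\mu\psi$. Its part (i) gives $\rk(\mf L)=r$ and $\nm{\mf L-\Ls}_2\le2\psi$.

\medskip\noindent\emph{The constraint is inactive.}
We have $\nm{\mf E}_\infty\le\iota^2\psi/2\le\rho/32$, $\iota b\le5\rho/16$, and
$$b^2=4\mu^2\rho^2+4\iota\mu\rho\psi+\iota^2\psi^2\le\bigl(\mu+\tfrac12+\tfrac1{16}\bigr)\rho\psi\le\tfrac{25}{16}\mu\rho\psi .$$
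Part (iii) of Lemma \ref{svt} now yields
\begin{equation}\label{key}
\nm{\mf Y-\mf L-\Ss}_\infty\le\nm{\mf E}_\infty+\nm{\mf L-\Ls}_\infty\le\bigl(\tfrac1{32}+\tfrac18+\tfrac58+\tfrac{25}{128}\bigr)\rho=\tfrac{125}{128}\rho<\rho .
\end{equation}
Hence $\mathcal T^{(S)}_\rho(\mf Y-\mf L)$ vanishes wherever $\Ss$ does, and differs from $\Ss$ by at most $2\rho$ in each entry. In other words, the unique unconstrained minimizer of $F_{\mf Y}(\mf L,\cdot)$ lies in $\mathcal K$, so it equals $\mf S$. Each of $\mf L$ and $\mf S$ is therefore optimal, without constraints, given the other. This says that $\mf G=\mf Y-\mf L-\mf S$ satisfies \eqref{kkt}, and by \eqref{gap} the pair is a global minimizer.

\medskip\noindent\emph{Uniqueness.}
At any minimizer $(\mf L_1,\mf S_1)$, all three terms of \eqref{gap} vanish. The first gives $\mf N:=\mf L_1-\mf L=\mf S-\mf S_1$. By \eqref{key}, $|\mf G_{ij}|<\rho$ wherever $\Ss_{ij}=0$, so the third gives $\mf S_1\in\Omega$ and hence $\mf N\in\Omega$. The second gives $\mf u'\mf G\mf v=\psi$ for each pair $(\mf u,\mf v)$ of singular vectors of $\mf L_1$ with a positive singular value. By Lemma \ref{svt}(i), $\mf G=(\mf Y-\mf S)-\mf L$ has singular value $\psi$ along the columns of $\mf U$, and its other singular values are strictly smaller. So each such $\mf u$ lies in the column space of $\mf U$, and $\mf N=\mf U\mf U'\mf N$. By Lemma \ref{svt}(ii), the rows of $\mf U$ have norm at most $\iota+1/(8\mu)\le1/(4\mu)$. Therefore
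$$\nm{\mf N}_\infty\le\frac{\nm{\mf N}_2}{4\mu}\le\frac{\nm{\mf N}_\infty}4,$$
and $\mf N=\mf 0$. \qed

\section{Proofs of theorems and corollaries}\label{appC}

\subsection*{Proof of Theorem \ref{finite}}

By \eqref{small}, $9\psi^2\le\psi\lambda_r(\Ls)\le\psi\tr\Sig^*<1/4$, so $\psi<1/6$. On the stated event, $\psi\tr\Sig_n\le\psi\tr\Sig^*+\psi^2/4<1/3$. By Lemma \ref{reduce}, any solution of \eqref{obj} minimizes some $F_{\mf Y}$ with
$$\nm{\mf Y-\Sig^*}_\infty\le\frac{\psi}{4p}+4p\rho^2\psi<\frac{\psi}{2p}.$$
Proposition \ref{box} gives parts (i)--(iii) and $\Sh\in\Omega$. Part (iv) follows from part (ii), since the non-zero entries of $\Ss$ exceed $2\rho$ in modulus. \qed

\subsection*{Proof of Theorem \ref{main}}

The threshold $\psi$ is a fixed multiple of $a_n/\sqrt n\to0$, and $\rho\le\psi/4$. So \eqref{small} holds for all large $n$. Apply Theorem \ref{finite}, and Lemma \ref{tail} with $t=\psi/(4p)$. The last two assertions follow by substituting $a_n$ in the probability bound. \qed

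\subsection*{Proof of Corollary \ref{coro}}

Take two solutions, with residuals $\mf R_1,\mf R_2$ and gradients $\mf G_1,\mf G_2$. Conditions \eqref{kkt} at the two solutions give $\ip{\mf G_1-\mf G_2}{\mf R_1-\mf R_2}\le0$. Both residuals have spectral norm at most $2\psi<1/3$. On that ball, telescoping each product shows that
$$\mf R\mapsto\mf G-\mf R=\sum_{k\ge1}(-\mf R\mf R')^k\mf R$$
is Lipschitz in Frobenius norm, with constant $\sum_{k\ge1}(2k+1)9^{-k}=13/32$. Hence
$$0\ge\ip{\mf G_1-\mf G_2}{\mf R_1-\mf R_2}\ge\tfrac{19}{32}\nm{\mf R_1-\mf R_2}_F^2 .$$
The two solutions thus share the same $\mf Y$, and they coincide by Proposition \ref{box}.

Since \eqref{obj} is invariant under transposition, $\Lh$ and $\Sh$ are symmetric. As $\Lh$ has rank $r$ and $\lambda_r(\Lh)\ge\lambda_r(\Ls)-2\psi>0$, we get $\Lh\succeq0$. The two spectral bounds follow from $\Sh\in\mathcal K$, $\nm{\Lh-\Ls}_2\le2\psi$ and $2\mu\rho\le\psi/2$. If $\lambda_p(\Ss)\ge4\mu\rho$, then $\widehat\Sig_n\succeq\Sh\succeq\frac12\lambda_p(\Ss)\mf I_p$. The identity $\mf M^{-1}-\mf N^{-1}=\mf M^{-1}(\mf N-\mf M)\mf N^{-1}$ then gives the bounds for the inverses. \qed

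\subsection*{Proof of Proposition \ref{sharp}}

For part (i), if $\mf L\ne\mf 0$, then $\rho\nm{\mf L}_1\le p\rho\nm{\mf L}_F<\psi\nm{\mf L}_*$. So $(\mf 0,\mf L+\mf S)$ has the same loss as $(\mf L,\mf S)$ and a smaller penalty.

For the other parts, put $\mf E=\Sig_n-\Sig^*$ and $C_1=2+\kappa(1+p)$. If $\nm{\mf E}_2\le1$ and $n$ is large, Lemma \ref{reduce} gives $\nm{\mf R}_2\le2\psi$. The two error bounds would then imply $\nm{\mf E}_2\le C_1\psi$. Consequently,
\begin{equation}\label{lower}
\pi_n\ge\Pr(C_1\psi<\nm{\mf E}_2\le1).
\end{equation}

For Gaussian data, apply the Berry--Esseen theorem to $\mf E_{11}$ and Chebyshev's inequality to $\nm{\mf E}_2$. With $\Phi$ the standard normal distribution function, \eqref{lower} gives
$$\pi_n\ge2\Phi(-z_n)-O(n^{-1/2}),\qquad z_n=\frac{C_1\sqrt n\,\psi}{\sqrt2\,\Sig^*_{11}} .$$
The right side stays away from zero if $z_n=O(1)$, and it is $n^{-o(1)}$ if $z_n=o(\sqrt{\ln n})$. This proves part (ii).

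For part (iii), let $m_n=\min(1,n^{3/\beta-1})$ and $\eta=\max(2C_1\psi,\,m_n/\ln n)=o(m_n)$. Let $A_k$ be the event
$$n\eta<\nm{\mf x_k}^2\le2n\eta,\qquad \max_{j\ne k}\nm{\mf x_j}^2\le n\eta,\qquad \Bigl\Vert\frac1n\sum_{j\ne k}\mf x_j\mf x_j'-\Sig^*\Bigr\Vert_2\le\frac\eta2 .$$
These events are disjoint, and each implies $\eta/2<\nm{\mf E}_2\le5\eta/2$. For large $n$, they are therefore contained in the event in \eqref{lower}. The last two conditions are independent of the first and have probability tending to one. For the second, this holds because $n(n\eta)^{-\beta}\to0$. For the third, it follows from $n\eta^2\to\infty$ and Lemma \ref{tail}, with $\max(1,\beta/3)<q<\beta$. Hence, for some $c_1>0$ and all large $n$,
$$n^2\pi_n\ge c_1n^3(n\eta)^{-\beta}=c_1\bigl(n^{3/\beta-1}/\eta\bigr)^{\beta},$$
which tends to infinity. \qed

\end{document}
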